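# Pairwise Correlations Square the Sample Complexity of Latent-Tree Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to learn or test a latent-tree Ising model with $n$ leaves from its empirical pairwise marginals. For Hellinger accuracy $\epsilon$ the answer is $\tilde\Theta(n^2/\epsilon^4)$, the square of the $\tilde O(n/\epsilon^2)$ that suffices with access to the samples themselves. For small constant accuracy in total variation it is $\tilde\Theta(n^2)$. The lower bound is unconditional. It applies to algorithms that receive the empirical marginals exactly and have unlimited time and, for learning, are also given the tree. The matching upper bound follows from a nearly tight localization inequality for Hellinger distance. In particular, the tester and the known-topology learner of Choo, Dagan, Daskalakis and Kandiros, previously analyzed with at least $n^{10}$ and $n^4$ samples, have nearly optimal dependence on $n$ among all algorithms of their kind.

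## 1 Introduction

Inference in high dimensions needs structural assumptions, and algorithms usually exploit them through a few low-order statistics. For fully observed tree Ising models nothing is lost this way: the Chow–Liu algorithm reads only empirical pairwise marginals and is sample-optimal [CL68, DP21].

When only the leaves are observed, pairwise correlations still determine the distribution. Choo, Dagan, Daskalakis and Kandiros [CDDK22] made this quantitative with a *localization* theorem. If the leaf correlations of two models differ by at most $\eta$, their total variation distance is $O(n^2\eta)$ on a common tree and $O(Dn^5\eta)$ in general, where $D$ is the smaller diameter. They derived algorithms for identity testing, learning on a known tree, and learning on an unknown tree. The sample complexities are $\tilde O(n^{10}D^2/\epsilon^2)$, $\tilde O(n^4/\epsilon^2)$ and $\tilde O(n^{14}/\epsilon^6)$, while $\tilde O(n/\epsilon^2)$ samples suffice information-theoretically.

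All three algorithms begin by replacing the data with its empirical correlation matrix. We ask how much of the gap is caused by that step.

1. **(Limits of pairwise algorithms):** How many samples does the best algorithm need if it sees only the empirical pairwise marginals?
2. **(Optimal localization):** How close must the correlations of two models be to force their leaf distributions to be close?

The first question does not reduce to the second. Exhibiting two distant models with nearby correlations rules out algorithms that use only an error bound on each entry. But the errors in an empirical correlation matrix are dependent, and their joint law involves higher-order marginals. Roch [Roc11] used this to beat an entrywise lower bound for tree reconstruction by an exponential factor. A lower bound for all pairwise algorithms must control the law of the entire matrix.

### 1.1 Results

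A *model* is given by a tree with $n$ leaves, internal degrees 3, and edge weights $\theta_e\in[-1,1]$. One node receives a uniform spin in $\{\pm1\}$, and across each edge $e$ the spin is multiplied by an independent sign of mean $\theta_e$. We identify a model with the law of its leaf spins. The correlation $\alpha_{ij}=\mathbb E[x_ix_j]$ is the product of the weights between $i$ and $j$. Two models are *$\eta$-close* if their leaf correlations differ by at most $\eta$.

Write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, so that $H^2\le \mathrm{TV}\le\sqrt2H$.

An algorithm is *pairwise* if it accesses its $m$ samples only through the empirical distributions of the pairs $(x_i,x_j)$. It receives these exactly, may be randomized, and has unlimited time.

**Theorem 1.** *There are absolute constants $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $L=\ln(n/\delta)$, $n\ge CL$, and*
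$$nL^{11}\le m\le \frac{n^2}{\delta^2L^{C}} .$$

- ***Testing:*** *There is a model $P_0$ such that no pairwise algorithm with $m$ samples from a model $P$ distinguishes $P=P_0$ from $H^2(P,P_0)>\delta$ with probability $2/3$.*
- ***Learning:*** *There is a tree $T$ such that no pairwise algorithm with $m$ samples outputs, with probability $2/3$ for every model $P$ on $T$, a distribution $\hat P$ with $H^2(P,\hat P)\le\delta$.*

Since $H^2\le\mathrm{TV}$, both statements also hold with $\mathrm{TV}$ in place of $H^2$. The hard models have weights in $[1/2,1]$ and diameter $O(\log n)$.

The matching upper bound comes from the following inequality.

**Theorem 2.** *Let $P,Q$ be $\eta$-close models on $n\ge2$ leaves, with arbitrary and possibly different trees, where $0<\eta\le1/2$. Then*
$$H^2(P,Q)\le C\,n\eta\,\ln^7(n/\eta).$$

This is tight up to the logarithms: stars with all weights $1$ and all weights $1-\eta/2$ have $H^2=\Omega(\min\{1,n\eta\})$.

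A pairwise algorithm cannot discard samples. We therefore define the *pairwise sample complexity* of a task as the least $m_0$ such that a pairwise algorithm solves it with probability $2/3$ for every $m\ge m_0$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(n/\epsilon)$.

**Corollary 3.** *Let $\epsilon$ be at most a small absolute constant and $n\ge C\log(n/\epsilon)$. Consider identity testing, learning on a known tree, or learning on an unknown tree.*

- ***Hellinger accuracy $\epsilon$:*** *The pairwise sample complexity is $\tilde\Theta(n^2/\epsilon^4)$.*
- ***Total variation accuracy $\epsilon$:*** *It is $\tilde\Omega(n^2/\epsilon^2)$ and $\tilde O(n^2/\epsilon^4)$.*

*For the first two tasks, the upper bounds are attained in polynomial time by the algorithms of [CDDK22].*

For small constant accuracy in total variation, the comparison is as follows.

| Task | [CDDK22] | Best pairwise algorithm | Unrestricted algorithm |
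|---|---|---|---|
| Identity testing | $\tilde O(n^{10}D^2)$ | $\tilde\Theta(n^2)$ | $\tilde O(n)$ |
| Learning, known tree | $\tilde O(n^4)$ | $\tilde\Theta(n^2)$ | $\tilde O(n)$ |
| Learning, unknown tree | $\tilde O(n^{14})$ | $\tilde\Theta(n^2)$ | $\tilde O(n)$ |

The unrestricted bound $\tilde O(n/\epsilon^2)$ also holds in Hellinger distance, by hypothesis selection [Bir83] over the cover in [CDDK22] taken at radius $\epsilon^2$.

We do not determine the power of $\epsilon$ in total variation. Our learner for an unknown tree takes exponential time. Theorem 1 makes no claim about $m<nL^{11}$.

## 2 Technical Contributions – Proof Sketch

### 2.1 Preliminaries

We write $P_S$ for a marginal, $\mathrm{Ent}$ for Shannon entropy in nats, and $I$ for mutual information. The distance $H$ is a metric, obeys data processing, and satisfies $H^2\le\mathrm{KL}$.

A marginal of a model is again a model. Nodes of high degree are allowed, since they can be replaced by balanced binary trees of weight-1 edges. The edge at a leaf is its *pendant* edge.

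### 2.2 Tools for the lower bound of Theorem 1

The hard models consist of about $n/\log n$ noisy clusters around a common center. Each cluster is flipped as a whole with probability $s\approx\delta/n$, ignoring logarithms. In a raw sample, a flip is visible by a majority vote. In the correlations it causes a shift of order $s$, which suggests that $1/s^2$ samples are needed.

To prove this we replace the law of a cluster by a surrogate with the same low-order moments and no visible flips. The surrogates are hard to detect even from raw samples. It remains to show that this replacement barely changes the law of the Gram matrix of the data. That matrix has $n^2$ integer entries, and we may have fewer than $n^2$ samples.

Our argument avoids limit theorems. Given all other columns of the data, one column of $m$ bits affects only $n$ entries of the Gram matrix. Those entries carry $O(n\log m)$ bits, so changing one bit of the data moves the law of the matrix by $O(\sqrt{n\log m/m})$. Splitting the samples into $r$ independent groups raises this bound to the power $r$ for differences of order $r$. Matching moments cancels the differences of lower order.

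### 2.3 Tools for the localization of Theorem 2

We simplify both models at once, keeping the product of the number of edges and the error $\eta$ almost constant.

If most pendant weights are bounded away from $\pm1$, we scale them up by a factor $\lambda$. This multiplies $\eta$ by at most $\lambda^2$. In exchange, a comparison with erasure channels lets us keep each of those leaves with probability only $\lambda^{-2}$.

Otherwise, many leaves nearly coincide with internal nodes in one model. We cut that model at these leaves, removing one edge per cut. The main work is to bound the cost of making the same cuts in the other model, whose tree may be different.

## 3 Related Work

**Learning and localization.** Farach and Kannan [FK99] learned these models in total variation when leaf correlations are bounded away from zero. Cryan, Goldberg and Goldberg [CGG01] removed that restriction. Bresler and Karzand [BK20] proved a localization bound exponential in $n$, and [CDDK22], the closest work to ours, made it polynomial. For fully observed models, Hellinger localization is due to Daskalakis and Pan [DP17].

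**Distance methods.** In phylogenetics, pairwise algorithms are called distance-based, and our definition is that of [Roc11]. The concern that distances lose information goes back to [SHP88]. The lower bounds in [KZZ03, Mos07] treat the distance matrix as an oracle with adversarial entrywise errors. Roch [Roc10, Roc11] showed that the actual matrix is much more useful: for short, discretized branch lengths it recovers the tree from $O(\log n)$ samples. He also showed that it is not a sufficient statistic, and raised the possibility that distance methods nonetheless converge at optimal rates. Theorem 1 rules this out for learning and testing the leaf distribution.

**Moments and total variation.** Bubeck and Ganguly [BG18] proved universality in total variation for Gram matrices with independent log-concave entries when $m\gg n^3$, up to logarithms. Hsieh et al. [HKK+26] derived total variation bounds for symmetric polynomials and subgraph counts from low-degree indistinguishability. Neither covers the discrete Gram matrices needed here.

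**Borrowed techniques.** Lemma 5 is an instance of the entropy argument called distributional stability in [Dru15]. Bounding higher differences by splitting a sum is standard in discrete approximation [RR15], and Lemma 6 follows Hoffmann-Jørgensen [HJ74]. Our surrogates are low-degree likelihood ratios [Hop18]. Random matchings appear as testing alternatives in [CDKS17, DDK19]. Lemma 7 is a case of a known comparison between symmetric and erasure channels [MP18, PW20], and Lemma 8 is a version of a cutset bound in [EKPS00]. We prove the forms we need.

## 4 Algorithms

We first deduce Corollary 3 from the two theorems. The lower bounds are Theorem 1 with $\delta=\epsilon^2$ and $\delta=\epsilon$. Its range of $m$ is nonempty when $\delta_0$ is small.

For the upper bounds, set $\eta=c\epsilon^2/(n\ln^7(n/\epsilon))$ for a small constant $c$. By Theorem 2, any two $6\eta$-close models have $H\le\epsilon/2$, and hence $\mathrm{TV}\le\epsilon$. By Hoeffding's inequality, once $m\ge C\eta^{-2}\log n$, all empirical correlations $\hat\alpha_{ij}$ are within $\eta$ of the truth with probability $2/3$. Assume this event.

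**Testing.** Accept if and only if every $\hat\alpha_{ij}$ is within $\eta$ of its value under $P_0$. This accepts $P_0$, and any accepted model is $2\eta$-close to $P_0$.

**Known tree.** Given the true tree and $\eta$-accurate correlations, Algorithm 1 of [CDDK22] returns in polynomial time a model that is $4\eta$-close to the truth.

**Unknown tree.** Run that algorithm on every tree, and keep the output closest to $\hat\alpha$ in maximum norm. It is within $5\eta$ of $\hat\alpha$, so it is $6\eta$-close to the truth. ∎

## 5 A Comparison Lemma for Gram Matrices

Call a distribution on $\{0,1\}^n$ *soft* if changing one coordinate of any point changes its probability by a factor of at most 9. Let $\Gamma_m(\mu)$ be the law of $\sum_{t=1}^m z^t(z^t)^\top$ for independent $z^t\sim\mu$.

**Lemma 4.** *Let $\mu,\nu$ be soft distributions on $\{0,1\}^n$. Suppose both are products over the same partition into blocks of size at most $b$, and their moments of degree at most $2r$ agree on each block. Then for all integers $m,J\ge1$,*
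$$\mathrm{TV}(\Gamma_m(\mu),\Gamma_m(\nu))\le mn\left[\left(Cb^2J\sqrt{\frac{rn\ln(m+1)}{m}}\right)^{r}+2b\,3^{-J}\right].$$

We work in the additive group of symmetric integer matrices. Write $[v]$ for the point mass at $v$ and $*$ for convolution. Fix a soft $\lambda$ and an integer $q\ge0$, and define
$$W=\Gamma_q(\lambda),\qquad |v|=\|[v]*W-W\|_1,\qquad \tau=5\sqrt{\frac{n\ln(q+2)}{q+1}} .$$
Then $|-v|=|v|$ and $|v+v'|\le|v|+|v'|$.

Let $E_{ac}$ be the matrix units, and put $e_{ac}=E_{ac}+E_{ca}$ for $a\ne c$. Switching $z_a$ from 0 to 1 changes $zz^\top$ by
$$v_a(z)=E_{aa}+\sum_{c\ne a}z_ce_{ac}.$$

**Lemma 5.** *We have $\mathbb E_{z\sim\lambda}|v_a(z)|\le\tau$ and $|e_{ac}|\le10\tau$.*

*Proof.* Draw $q+1$ samples with Gram matrix $G$. Let $\xi_t=z^t_a$, let $Y^t$ be the rest of sample $t$, and let $Y=(Y^t)_t$. Given $Y$, the bits $\xi_t$ are independent and only row and column $a$ of $G$ are undetermined. Hence
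$$\sum_t I(\xi_t;G\mid Y)\le \mathrm{Ent}(G\mid Y)\le n\ln(q+2).$$
The other samples are independent of the first, so by symmetry
$$I(\xi_1;G\mid Y^1)\le I(\xi_1;G\mid Y)\le \tau^2/25.$$

Given $Y^1$, the bit $\xi_1$ has mean $\pi\in[0.1,0.9]$, and the two conditional laws of $G$ are at $\ell_1$ distance $|v_a(z^1)|$. By Pinsker's inequality, the conditional mutual information is at least
$$\tfrac12\pi(1-\pi)|v_a(z^1)|^2\ge|v_a(z^1)|^2/25.$$
Averaging proves the first claim.

For the second, let $z'$ be $z$ with coordinate $c$ flipped. Then $e_{ac}=\pm(v_a(z)-v_a(z'))$, and softness gives $\mathbb E|v_a(z')|\le9\tau$. ∎

**Lemma 6.** *If $\lambda$ is also a product over blocks of size at most $b$, then $\Pr_{z\sim\lambda}[\,|v_a(z)|>28bJ\tau\,]\le2\cdot3^{-J}$.*

*Proof.* Let $z'$ be an independent copy of $z$. Group the terms of $v_a(z)-v_a(z')$ by blocks, writing it as a sum of independent matrices $X_j$. Lemma 5 gives $|X_j|\le10b\tau$.

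The sum of the $X_j$ over any fixed set of blocks equals $v_a(z'')-v_a(z')$, where $z''$ agrees with $z$ on those blocks and with $z'$ elsewhere. Since $z''\sim\lambda$, the size $|\cdot|$ of that sum exceeds $8\tau$ with probability at most $1/4$.

Start summing at any fixed index, and let $p$ be the probability that some partial sum has size above $16\tau$. Condition on the first such index. With probability at least $3/4$ the remaining terms have a sum of size at most $8\tau$, and then the total has size above $8\tau$. So $3p/4\le1/4$, that is, $p\le1/3$.

Now sum from the first index, restarting from zero whenever the running sum exceeds $16\tau$ in size. Each segment has size at most $(16+10b)\tau\le 26b\tau$. By independence, $J$ restarts occur with probability at most $3^{-J}$. Thus
$$\Pr[\,|v_a(z)-v_a(z')|>26bJ\tau\,]\le3^{-J}.$$
Finally, $|v_a(z')|\le2\tau$ with probability at least $1/2$, independently of $z$. ∎

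*Proof of Lemma 4.* Pass from $\mu$ to $\nu$ one block at a time, and for each block one sample at a time. There are at most $mn$ steps. Consider a step that changes block $B$ of one sample.

The other $m-1$ samples have at most two distinct laws. Both are soft block products, and both agree outside $B$ with the law of the sample being changed. One of them, $\lambda$, occurs at least $rq$ times, where $q=\lfloor(m-1)/(2r)\rfloor$. The Gram law of the other samples therefore has $W^{*r}$ as a convolution factor. Also $\tau\le5\sqrt{2rn\ln(m+1)/m}$.

Write the changed sample as $(u,y)$, with $u$ on $B$, and condition on $y$. Its outer product is
$$(0,y)(0,y)^\top+\sum_{a\in B}u_av_a(0,y)+\sum_{\{a,c\}\subseteq B}u_au_ce_{ac}.$$
List the two sums as $\sum_i g_i(u)w_i$, where each $g_i$ is a $\{0,1\}$-valued monomial of degree at most 2. By Lemma 5, $|v_a(0,y)|\le|v_a(u,y)|+10b\tau$ for every $u$. Lemma 6 then shows that, except with probability $2b\,3^{-J}$ over $y$,
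$$\sum_i|w_i|\le38b^2J\tau+5b^2\tau\le43b^2J\tau. \tag{1}$$

Put $\Delta_i=[w_i]-[0]$. With products of measures denoting convolution, and subscripts $S$ denoting products over $S$,
$$\Big[\sum_ig_iw_i\Big]=\prod_i([0]+g_i\Delta_i)=\sum_{|S|<r}g_S\Delta_S+\sum_{|S|=r}g_S\Delta_S\prod_{i>\max S}([0]+g_i\Delta_i).$$
The last sum groups the sets of size at least $r$ by their first $r$ elements.

The first sum has degree below $2r$ in $u$, so its expectation is the same before and after the step. In the second sum, each trailing product is a point mass, and
$$\|\Delta_S*W^{*r}\|_1\le\prod_{i\in S}\|\Delta_i*W\|_1=\prod_{i\in S}|w_i|.$$
Given $y$, the step therefore costs at most $(\sum_i|w_i|)^r$ in total variation. Apply (1), use the bound 1 when (1) fails, and add over the steps. ∎

## 6 Proof of Theorem 1

Throughout this section, $o(1)$ tends to zero as $L\to\infty$, uniformly in the other parameters. Choosing $\delta_0$ small makes $L$ as large as needed.

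### 6.1 The hard models

Set
$$k=\lceil24L\rceil,\qquad N=\Big\lfloor\frac{n-1}{2k}\Big\rfloor,\qquad s=\frac{400\delta}{N}=O(Le^{-L}).$$
A *cluster* is a hidden node joined to $k$ leaves by edges of weight $1/2$. Each model has a center and $2N$ clusters. The remaining leaves are joined to the center with weight 1.

- In $P_0$, each cluster is joined to the center with weight $1-2s$.
- In $P_\pi$, for a permutation $\pi$ of $[N]$, clusters $j$ and $N+\pi(j)$ are joined with weight 1 to a new node. That node is joined to the center with weight $1-2s$.
- In $P^\omega$, for $\omega\in\{0,1\}^{2N}$, cluster $j$ is joined to the center with weight $1-2s\omega_j$. These models share one tree $T$.

Let $z_0\in\{0,1\}$ encode the center's spin. For a cluster leaf $a$, let $z_a$ indicate that it disagrees with the center. Every $x_i$ and every $x_ix_j$ is a polynomial of degree at most 2 in $z$. So the Gram matrix of $z$ determines the input of a pairwise algorithm. We regard the models as laws of $z$, which has at most $n$ coordinates.

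Let $\beta=\mathrm{Ber}(1/4)^{\otimes k}$, $\bar\beta=\mathrm{Ber}(3/4)^{\otimes k}$, $D=\bar\beta-\beta$, and $\mu=\beta+sD$. The bit $z_0$ is uniform and independent of the rest. Under $P_0$ and $P^\omega$, the clusters are independent with laws $\mu$ or $\beta$. Under $P_\pi$, the matched pairs are independent with law
$$(1-s)\,\beta\otimes\beta+s\,\bar\beta\otimes\bar\beta=\mu\otimes\mu+s(1-s)\,D\otimes D. \tag{2}$$
In all these laws, changing one coordinate changes the probability by a factor of at most 3.

**Separation.** Let $F\in\{0,1\}^{2N}$ record which hidden cluster nodes disagree with the center. Majority votes recover $F$ except with probability $2Ne^{-k/8}\le\delta^2$. Hence the Hellinger distance between two of our models is at least the distance between their laws of $F$, minus $2\delta$.

For $P_0$ and $P_\pi$, the laws of $F$ have
$$H^2=1-\big((1-s)^{3/2}+s^{3/2}\big)^N\ge1-e^{-Ns/2}\ge100\delta.$$
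If $\omega,\omega'$ differ in $d\ge N/5$ places, the laws of $F$ have $H^2=1-(1-s)^{d/2}\ge sd/4\ge20\delta$. In these cases,
$$H(P_0,P_\pi)>2\sqrt\delta,\qquad H(P^\omega,P^{\omega'})>2\sqrt\delta. \tag{3}$$

### 6.2 Surrogates with matching moments

Let $\psi(1)=2$ and $\psi(0)=-2/3$. Then $\bar\beta=\beta\prod_a(1+\psi(z_a))$, and each $\psi(z_a)$ has mean zero under $\beta$. Define
$$\Lambda=\sum_{1\le|S|\le2r}\ \prod_{a\in S}\psi(z_a).$$
A monomial of degree at most $2r$ is orthogonal under $\beta$ to every term with $|S|>2r$. So the signed measures $D$ and $\beta\Lambda$ have the same moments up to degree $2r$, including total mass zero. For $2r\le k$,
$$|\Lambda|\le\sum_{j\le2r}\binom kj2^j\le R:=(ek/r)^{2r}.$$

We claim that $r$ can be chosen so that:

- **(a)** the bound in Lemma 4 is $o(1)$ for $b=2k$ and $J=\lceil4L\rceil$;
- **(b)** $ms^2R^4=o(1)$.

We have $mn\le e^{3L}$, so $mn\cdot2b\,3^{-J}=o(1)$. For $r\le L$, the base of the $r$-th power in Lemma 4 is $O(L^4\sqrt{n/m})$.

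If $m\ge e^{3L/2}$, take $r=20$. The base is at most $e^{-L/5}$, which gives (a). Here $R=L^{O(1)}$ and $ms^2=O(L^{2-C})$, so (b) holds for large $C$.

If $m<e^{3L/2}$, take $r=\lceil4L/\ln L\rceil$. Since $m\ge nL^{11}$, the base is at most $1/L$, which gives (a). Here $R=e^{o(L)}$, so $ms^2R^4\le e^{-L/2+o(L)}$, which gives (b).

### 6.3 Testing

Let $g=\beta\Lambda/\mu$, so that $\mathbb E_\mu g=0$ and $|g|\le2R$. Define $P'_\pi$ by replacing (2), on every matched pair, with
$$(\mu\otimes\mu)\cdot\big(1+s(1-s)\,g\otimes g\big).$$
By (b), the last factor lies in $[1/2,3/2]$. So this is a soft probability distribution, and it has the same moments as (2) up to degree $2r$. By Lemma 4 and (a),
$$\mathrm{TV}(\Gamma_m(P_\pi),\Gamma_m(P'_\pi))=o(1). \tag{4}$$

Let $\ell_\pi=P'_\pi/P_0$ and $\kappa=s(1-s)\mathbb E_\mu g^2\le4sR^2$. Expand $\ell_\pi\ell_{\pi'}$ over subsets of the edges of the two matchings. A term has mean zero under $P_0$ unless its edges form a union of whole cycles. Therefore
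$$\mathbb E_{P_0}[\ell_\pi\ell_{\pi'}]=\prod_{\text{cycles }c\text{ of }\pi^{-1}\pi'}\big(1+\kappa^{2|c|}\big).$$

The number $f$ of fixed points of a uniform permutation has factorial moments at most 1. So $\mathbb Ee^{tf}\le\exp(e^t-1)$ for $t\ge0$. For uniform $\pi$ we get
$$1+\chi^2\big(\mathbb E_\pi (P'_\pi)^{\otimes m}\,\big\|\,P_0^{\otimes m}\big)\le\exp\big(e^{m\kappa^2}-1+mN\kappa^4\big)=1+o(1),$$
using (b) and $N\le m$. Together with (4), this gives
$$\mathrm{TV}\big(\Gamma_m(P_0),\ \mathbb E_\pi\Gamma_m(P_\pi)\big)=o(1).$$
By (3), a successful pairwise tester would force this distance to be at least $1/3$.

### 6.4 Learning

Let $\omega,\omega'$ differ only at $j$, with $\omega_j=1$. In $P^\omega$, replace the law of cluster $j$ by the soft distribution $\beta(1+s\Lambda)$. By Lemma 4, the Gram law changes by $o(1)$. The $\chi^2$ divergence of $m$ samples of the new law from $m$ samples of $P^{\omega'}$ is at most $(1+s^2R^2)^m-1=o(1)$. Hence
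$$\mathrm{TV}(\Gamma_m(P^\omega),\Gamma_m(P^{\omega'}))=o(1).$$
For uniform $\omega$, every pairwise estimator $\hat\omega$ therefore errs on each coordinate with probability at least $1/2-o(1)$.

Suppose a learner as in the theorem exists, and let $\hat\omega$ minimize $H(\hat P,P^{\hat\omega})$. With probability at least $2/3$, we have $H(P^{\hat\omega},P^\omega)\le2\sqrt\delta$. By (3), fewer than a tenth of the $2N$ coordinates are then wrong. The expected fraction of errors is at most $\frac23\cdot\frac1{10}+\frac13=0.4$, a contradiction. ∎

## 7 Proof of Theorem 2

Fix $L\ge1$. Throughout this section, the number of leaves $n$ and the error $\eta$ are assumed to satisfy $n/\eta\le e^L$. This condition survives deleting leaves and increasing $\eta$.

### 7.1 Trading noise for erasures

**Lemma 7.** *Obtain $P,Q$ from distributions $P',Q'$ on $\{\pm1\}^n$ by multiplying each $x_i$ by an independent sign of mean $\vartheta_i\in[0,1]$. Let $S$ contain each $i$ independently with probability $\vartheta_i^2$. Then*
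$$H^2(P,Q)\le\mathbb E_SH^2(P'_S,Q'_S).$$

*Proof.* By iteration it suffices to treat one coordinate. Fix the other coordinates, and let $y,y'$ be the conditional means of $x_i$ under $P',Q'$. Put $t=\vartheta_i^2$. After the noise, the affinity $1-H^2$ of the two conditional laws is
$$\phi(t)=\sqrt{\tfrac12\Big(1+tyy'+\sqrt{(1-ty^2)(1-ty'^2)}\Big)}.$$
A geometric mean of nonnegative affine functions is concave, so $\phi$ is concave. Thus $\phi(t)\ge t\phi(1)+(1-t)$. Multiply by $\sqrt{P'(x_{-i})Q'(x_{-i})}$ and sum over $x_{-i}$. ∎

### 7.2 The information across one cut

In this subsection $Q$ has all weights in $(0,1)$. View its tree as a metric space in which edge $e$ is an interval of length $-\ln\theta_e$. Subdividing edges assigns a spin to any point, with $\alpha_{pp'}=e^{-d(p,p')}$. In particular, $\alpha_{pp'}\alpha_{p'p''}\le\alpha_{pp''}$.

Root the tree at a leaf $i$, and partition the other leaves into $A$ and $B$. Let $A_p,B_p$ be their members below a point $p$. Define
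$$M_A=\mathbb E[x_p\mid x_{A_p}],\qquad h_A(p)=\mathbb E M_A^2\le1,$$
and likewise for $B$.

**Lemma 8.** *If a set $U$ of nodes below $p$ meets every path from $p$ to $A_p$, then $h_A(p)\le\sum_{v\in U}\alpha_{pv}^2$.*

*Proof.* Moving up a distance $t$ along an edge multiplies $h_A$ by $e^{-2t}$. Since $h_A\le1$ on $U$, it suffices to prove subadditivity at a branching.

Let $M_1,M_2$ be the conditional means given the two branches. The joint law of the branches has density $1+M_1M_2$ relative to the product of its marginals, and the combined mean is $(M_1+M_2)/(1+M_1M_2)$. Under the product law, $M_1,M_2$ are independent and symmetric. Taking expectations under that law and averaging over signs,
$$h_A=\mathbb E\frac{(M_1+M_2)^2}{1+M_1M_2}=\mathbb E\frac{M_1^2+M_2^2-2M_1^2M_2^2}{1-M_1^2M_2^2}\le\mathbb EM_1^2+\mathbb EM_2^2.\qquad∎$$

**Lemma 9.** *Let $u(p)$ be the distance from $p$ to the lower end of its edge. Integrating over the tree with respect to length,*
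$$I(x_A;x_B\mid x_i)\le\int\Big(2+\ln\big(1+1/u(p)\big)\Big)\,h_A(p)\,h_B(p)\,dp.$$

*Proof.* Define $Q_t$ by replacing the subtree below each point at depth $t$ with two copies attached at that point. Read the leaves of $A$ from the first copy and those of $B$ from the second.

The law $Q_t$ is continuous in $t$ and smooth between node depths. Its marginals on $A\cup\{i\}$ and $B\cup\{i\}$ do not depend on $t$. Let $I_t$ be the conditional mutual information under $Q_t$. Then $I_0=0$, and $Q_t=Q$ for large $t$. Also $\dot I_t=\sum_x\dot Q_t(x)\ln Q_t(x)$.

The derivative is a sum of contributions from the points $p$ at depth $t$. Fix one. In $Q_t$, the leaf sets $A_p$, $B_p$ and their complement $O$ are conditionally independent given $x_p$. Let $\Pi$ be the product of their three marginals, and let $M_O=\mathbb E_{Q_t}[x_p\mid x_O]$. Then
$$Q_t=\Pi\cdot(1+M_AM_B+M_AM_O+M_BM_O).$$
Moving this branch point down by $dt$ leaves $\Pi$ unchanged, multiplies $M_A$ and $M_B$ by $e^{dt}$, and multiplies $M_O$ by $e^{-dt}$. Its contribution to $\dot Q_t$ is therefore $2\Pi M_AM_B$.

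Under $\Pi$ the three leaf sets are independent and the three means are symmetric, so $\mathbb E_\Pi[M_AM_B\ln\Pi]=0$. Write $y_1,y_2,y_3$ for $|M_A|,|M_B|,|M_O|$. Averaging over signs, the contribution of $p$ to $\dot I_t$ is
$$\mathbb E_\Pi\left[\frac{y_1y_2}{2}\ln\frac{(1+y_1y_2)^2-y_3^2(y_1+y_2)^2}{(1-y_1y_2)^2-y_3^2(y_1-y_2)^2}\right]\le\mathbb E_\Pi\left[y_1y_2\ln\frac{1+y_1y_2}{1-y_1y_2}\right].$$
The inequality holds because $\frac{y_1+y_2}{1+y_1y_2}\ge\frac{|y_1-y_2|}{1-y_1y_2}$.

Finally, $y=y_1y_2\le e^{-2u(p)}$. Comparing power series,
$$y\ln\frac{1+y}{1-y}\le y^2\Big(2+\ln\frac1{1-y^2}\Big)\le y^2\Big(2+\ln\big(1+1/u(p)\big)\Big).$$
Since $\mathbb E_\Pi y^2=h_A(p)h_B(p)$, integrating over $t$ proves the lemma. ∎

### 7.3 Many cuts at once

The next lemma bounds the total cost of up to $n$ cuts by $\tilde O(n\eta)$, even when every cut is unbalanced.

**Lemma 10.** *Let $Q$ be any model with $n$ leaves, and let $A_1,A_2,\dots$ be disjoint nonempty sets of leaves. For each $k$, let $i_k\notin A_k$ be a leaf, and let $B_k$ be the complement of $A_k\cup\{i_k\}$. Suppose*
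$$|\alpha_{ab}-\alpha_{ai_k}\alpha_{i_kb}|<\eta\qquad\text{for all }k,\ a\in A_k,\ b\in B_k.$$
*Then $\sum_kI(x_{A_k};x_{B_k}\mid x_{i_k})=O(n\eta L^4)$.*

*Proof.* The sum is at most $n\ln2$, so assume $\eta\le1/2$. Changing the signs of node spins makes all weights nonnegative and affects neither the hypothesis nor the conclusion. By continuity, assume the weights lie in $(0,1)$.

Apply Lemma 9 for each $k$. Over all cuts and edges, the points with $u(p)<e^{-2L}$ contribute $O(n^2Le^{-2L})=O(L\eta^2)$. At other points the logarithmic factor is $O(L)$. It therefore suffices to show
$$\sum_k\int h_{A_k}(p)\,h_{B_k}(p)\,dp=O(n\eta L^3). \tag{5}$$

**Step 1: a charge for each leaf.** Fix $k$, root at $i_k$, and abbreviate $A=A_k$, $B=B_k$. For a point $p$ at depth $t$ and a leaf $c$ below it, set
$$w_c(p)=\min\Big\{\frac{\eta}{1-e^{-2t}},\ \alpha_{pc}\Big\}.$$
For $t\ge1/2$ this is at most $\min\{2\eta,\alpha_{pc}\}$. For $t<1/2$ it is at most $\min\{1,\eta/t\}$. Integrating along the path from $i_k$ to $c$ gives
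$$\int w_c(p)\,dp=O(\eta L). \tag{6}$$

Only points with both $A_p$ and $B_p$ nonempty contribute to (5). For such a point, let $\rho_A=\max_{a\in A_p}\alpha_{pa}$ and $\rho_B=\max_{b\in B_p}\alpha_{pb}$. We have $\alpha_{ab}\ge\alpha_{pa}\alpha_{pb}$ and $\alpha_{ai_k}\alpha_{i_kb}=e^{-2t}\alpha_{pa}\alpha_{pb}$. The hypothesis therefore gives
$$\rho_A\rho_B\le\frac{\eta}{1-e^{-2t}}. \tag{7}$$
If $\rho_A\le\rho_B$, then Lemma 8 and (7) give
$$h_Ah_B\le\sum_{a\in A_p}\alpha_{pa}^2\le\sum_{a\in A_p}w_a(p). \tag{8}$$
In the other case we must avoid charging all of $B$, because the sets $B_k$ overlap.

**Step 2: exceptional cuts.** For a node $o$, a *side* is the set of leaves in the component of $o$ after one edge is deleted. Call $k$ *exceptional for $o$* if some side $S$ contains a leaf $a\in A_k$ with
$$\alpha_{oa}>\eta\qquad\text{and}\qquad\alpha_{oa}>2\alpha_{ob}\ \text{ for all }b\in S\setminus A_k.$$
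In that case, every leaf of $S$ nearest to $o$ lies in $A_k$.

Each $o$ has $O(L)$ exceptional indices. To see this, fix a leaf $c^*$ nearest to $o$, and one witnessing side for each index. A witness containing $c^*$ forces $c^*\in A_k$, which happens for at most one $k$. The other witnesses come from edges on the path from $o$ to $c^*$, so they are nested. If $S\subseteq S'$ witness different indices, then
$$\max_{c\in S'}\alpha_{oc}>2\max_{c\in S}\alpha_{oc}.$$
All these maxima lie in $(\eta,1]$, which proves the count.

**Step 3: the case $\rho_A>\rho_B$.** Fix one centroid decomposition of the tree, used for all $k$. That is, remove a node that leaves components of at most half the size, and recurse. Let $C_o$ be the component from which $o$ was removed. Each node lies in $O(L)$ of these sets. On any path, the node $o$ removed first has the whole path in $C_o$.

Let $\mathcal O$ be the set of nodes $o$ below $p$ such that $C_o$ contains the lower end of $p$'s edge. Then $|\mathcal O|=O(L)$. The path from $p$ to any $b\in B_p$ meets some $o\in\mathcal O$ with $b\in C_o$.

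Split $\mathcal O$ into the set $\mathcal O_1$ of nodes for which $k$ is exceptional and the remainder $\mathcal O_0$. Lemma 8 gives
$$h_B(p)\le\sum_{o\in\mathcal O_0}\alpha_{po}^2+\sum_{o\in\mathcal O_1}\ \sum_{b\in B_p\cap C_o}\alpha_{pb}^2.$$
In the second sum, $\alpha_{pb}^2\le w_b(p)$ by (7) and $\rho_B<\rho_A$.

For $o\in\mathcal O_0$, note that $A_p\cup B_p$ is a side of $o$. So for each $a\in A_p$, either $\alpha_{oa}\le\eta$, or $\alpha_{oa}\le2\alpha_{ob}$ for some $b\in B_p$. Using $\alpha_{pa}\alpha_{po}\le\alpha_{oa}$ and $\alpha_{po}\alpha_{ob}\le\alpha_{pb}$,
$$\alpha_{pa}^2\alpha_{po}^2\le\alpha_{pa}\alpha_{po}\alpha_{oa}\le\max\{\eta,\ 2\rho_A\rho_B\}.$$
The left side is also at most $\alpha_{pa}$, so it is at most $2w_a(p)$.

Multiply the bound on $h_B$ by $h_A$. Use $h_A\le\sum_a\alpha_{pa}^2$ for the first sum and $h_A\le1$ for the second. This gives
$$h_Ah_B\le O(L)\sum_{a\in A_p}w_a(p)+\sum_{o\in\mathcal O_1}\ \sum_{b\in B_p\cap C_o}w_b(p). \tag{9}$$

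**Step 4: summation.** By (6), (8), (9) and Step 2, the left side of (5) is at most
$$O(\eta L)\Big(L\sum_k|A_k|+L\sum_o|C_o|\Big)=O(n\eta L^3).\qquad∎$$

Let $g(n)=\max\{2n-3,0\}$. For $n\ge2$, this is the number of edges of a tree with $n$ leaves and internal degrees 3.

**Lemma 11.** *Let $P,Q$ be $\eta$-close models on $n\ge3$ leaves. Suppose that, in the tree of $P$, the leaves in a set $Z$ have pendant weights $\pm1$ and distinct neighbors. Then there are leaf sets $V_0,\dots,V_{|Z|}$ with $\sum_jg(|V_j|)=g(n)-|Z|$ and*
$$H(P,Q)\le\Big(\sum_jH^2(P_{V_j},Q_{V_j})\Big)^{1/2}+\big(C_1n\eta L^5\big)^{1/2},$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* For each $i\in Z$, delete $i$ and its pendant edge, and split its neighbor into two leaves labeled $i$. This gives $|Z|+1$ trees that partition the remaining edges. Let $V_j$ be their leaf sets. Counting edges gives the stated identity. The inequality is trivial for $\eta\ge1$, so assume $\eta<1$.

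Each $i\in Z$ lies in exactly two of the sets. Joining those two sets defines a tree $\mathcal J$ on the indices $j$. Under $P$, the two sides of this edge of $\mathcal J$ are independent given $x_i$. So $P=2^{|Z|}\prod_jP_{V_j}$. Define the distribution $\tilde Q=2^{|Z|}\prod_jQ_{V_j}$.

Sum out the sets $V_j$ one leaf of $\mathcal J$ at a time. By symmetry under $x\mapsto-x$, each contributes a factor that does not depend on its shared spin. This gives
$$1-H^2(P,\tilde Q)=\prod_j\big(1-H^2(P_{V_j},Q_{V_j})\big),$$
so $H^2(P,\tilde Q)\le\sum_jH^2(P_{V_j},Q_{V_j})$. It remains to prove $\mathrm{KL}(Q\|\tilde Q)=O(n\eta L^5)$.

For a subtree $\mathcal K$ of $\mathcal J$, let $W=\bigcup_{j\in\mathcal K}V_j$. With entropies under $Q$, define
$$\mathcal D(\mathcal K)=\sum_{j\in\mathcal K}\mathrm{Ent}(x_{V_j})-(|\mathcal K|-1)\ln2-\mathrm{Ent}(x_W).$$
Then $\mathcal D(\mathcal J)=\mathrm{KL}(Q\|\tilde Q)$, and $\mathcal D$ vanishes on single nodes.

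Remove a centroid of $\mathcal K$, with leaf set $V$. The components $\mathcal K_k$ have disjoint leaf sets $W_k$, and each $W_k$ meets $V$ in one leaf $i_k$. Put $A_k=W_k\setminus\{i_k\}$. Then
$$\begin{aligned}\mathcal D(\mathcal K)-\sum_k\mathcal D(\mathcal K_k)&=\sum_k\mathrm{Ent}(x_{A_k}\mid x_{i_k})-\mathrm{Ent}(x_{W\setminus V}\mid x_V)\\&\le\sum_kI(x_{A_k};x_{W\setminus W_k}\mid x_{i_k}).\end{aligned}$$
The inequality uses $\mathrm{Ent}(x_{W\setminus V}\mid x_V)\ge\sum_k\mathrm{Ent}(x_{A_k}\mid x_{W\setminus A_k})$.

Across each of these cuts, $P$ satisfies $\alpha_{ab}=\alpha_{ai_k}\alpha_{i_kb}$, so $Q$ satisfies it to within $3\eta$. Lemma 10, applied to $Q_W$ with error $4\eta$, bounds the last sum by $O(|W|\eta L^4)$. The recursion has $O(L)$ levels, and the sets $W$ on one level are disjoint. ∎

### 7.4 Concluding the proof

Set $\sigma=1/L$, $\gamma=\sigma/48$ and $K=2\cdot10^4C_1L^7$. We prove that all $\eta$-close models on $n$ leaves, with $n/\eta\le e^L$, satisfy
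$$H^2(P,Q)\le\Phi:=K\,g(n)\,\eta^{1-\sigma}. \tag{10}$$
Taking $L=\ln(n/\eta)$ gives Theorem 2, since $\eta^{-\sigma}\le e$.

The claim is immediate if $n\le1$ or $\eta\ge1$. If $n=2$, it follows from $H^2\le\mathrm{TV}\le\eta/2$. So let $n\ge3$ and $\eta<1$. By induction on $\lceil\gamma^{-1}\ln(1/\eta)\rceil$, assume (10) for error $e^\gamma\eta$.

For each leaf $i$, let $\vartheta_i$ be the larger absolute value of its two pendant weights. Call $i$ *strong* if $\vartheta_i\ge e^{-\gamma/2}$.

*Case 1: at most $\sigma n/2$ leaves are strong.* In both models, multiply the pendant weights of all other leaves by $e^{\gamma/2}$. The resulting models $P',Q'$ are $e^\gamma\eta$-close. In Lemma 7, strong leaves are always kept and the others are kept with probability $e^{-\gamma}$. Hence
$$\frac{\mathbb E|S|}{n}\le e^{-\gamma}\Big(1+\frac\sigma2(e^\gamma-1)\Big)\le e^{-\gamma(1-\sigma)}.$$
The function $g$ is convex with $g(0)=0$, so $g(|S|)\le g(n)|S|/n$. Lemma 7 and the induction hypothesis give
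$$H^2(P,Q)\le K(e^\gamma\eta)^{1-\sigma}\,\mathbb Eg(|S|)\le\Phi.$$

*Case 2: more than $\sigma n/2$ leaves are strong.* Exchanging $P$ and $Q$ if necessary, assume that $P$ attains $\vartheta_i$ for at least $\sigma n/4$ strong leaves. Among them choose a set $Z$ with distinct neighbors in the tree of $P$ and $|Z|\ge\sigma n/12$.

For $i\in Z$, divide the pendant weight of $i$ in both models by $\vartheta_i$. The resulting models $P',Q'$ are $e^\gamma\eta$-close, and $H(P,Q)\le H(P',Q')$ by data processing. Apply Lemma 11 to $P',Q'$. Since $g(n)-|Z|\le(1-\sigma/24)g(n)$, the induction hypothesis gives
$$\sum_jH^2(P'_{V_j},Q'_{V_j})\le(1-\sigma/24)\,e^\gamma\,\Phi\le e^{-\sigma/48}\Phi.$$
Since $n\le g(n)$, the choice of $K$ gives $C_1ne^\gamma\eta L^5\le(\sigma/100)^2\Phi$. Therefore
$$H(P,Q)\le\big(e^{-\sigma/96}+\sigma/100\big)\sqrt\Phi\le\sqrt\Phi.$$
This proves (10) and Theorem 2. ∎
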